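# Dueling Bandit Problem with General Winners: When Optimal Regret Is Computationally Attainable

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the $K$-armed dueling bandit problem in which winners are chosen by an arbitrary polynomial-time rule on the tournament of pairwise preferences. We ask how much computation it takes to attain the optimal constant in the logarithmic regret. Polynomial time per round suffices for every rule. Two stronger guarantees are then characterized exactly for all monotone Condorcet-consistent rules. The optimal constant is attainable with total computation polylogarithmic in the horizon if and only if the *bribery problem* of the rule is tractable. A polynomial-time learner can avoid paying for irrelevant near-ties if and only if the *necessary winner problem* of the rule is tractable. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the Copeland winner and the ordinal random-walk and von Neumann winners therefore lie at three different levels of difficulty.

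## 1 Introduction

In a stochastic bandit problem, a learner that performs well on every instance suffers regret at least about $C^*\log T$ over $T$ rounds. The constant $C^*$ is the value of an optimization problem, which asks for the cheapest exploration that rules out every instance with a different best action (Lai & Robbins, 1985; Graves & Lai, 1997).

In the dueling bandit problem (Yue et al., 2012), the learner observes only noisy comparisons between two arms. Preferences may be cyclic, so the best arm must be defined by a rule. The Copeland rule, for example, selects the arms with the most pairwise victories.

Komiyama, Honda & Nakagawa (2016) determined $C^*$ for the Copeland rule. It is the value of a linear program with exponentially many constraints, which their optimal algorithm CW-RMED solves repeatedly. They observed that the ellipsoid method applies, judged it too slow, and proposed the faster but suboptimal ECW-RMED. Their work raises a question about all learners and all rules: is solving this program an unavoidable part of learning optimally?

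In this paper, we answer that question. We use a special feature of their program. Its feasible region depends only on who beats whom, while its objective can be set freely through the sizes of the preferences. A learner can thus be made to solve optimization problems of our choosing.

### 1.1 Related work

Urvoy et al. (2013) proposed SAVAGE, which stops comparing a pair once it can no longer affect the decision. Zoghi et al. (2015) studied Copeland winners, and Ramamohan et al. (2016) studied the top cycle, the uncovered set and the Banks set. These regret bounds do not have the optimal constant. Zoghi et al. also pointed out that some algorithms waste comparisons on nearly tied pairs that do not matter, an issue that persists in recent work (Wang & Ding, 2026). Saad et al. (2026) give non-asymptotic bounds for identifying a Condorcet winner.

For general structured bandits, optimal algorithms typically solve the lower-bound program (Combes et al., 2017) or call an oracle for the most confusing instance (Degenne et al., 2020). Wagenmaker & Foster (2023) developed a statistical finite-time theory for a unique optimal decision. The program is tractable for some combinatorial bandits (Cuvelier et al., 2021) and hard to evaluate for Markov decision processes (Boone & Maillard, 2025). Hardness of the program does not by itself constrain a learner, which need not solve it. Lower bounds such as that of Brukhim et al. (2025) concern whether a good action can be found efficiently at all.

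Our two combinatorial problems come from computational social choice. Necessary winners of partial tournaments were studied by Aziz et al. (2015) and Brill et al. (2016). Conitzer & Sandholm (2002) considered the related question of when noiseless elicitation may stop. Bribery on pairs was studied as microbribery by Faliszewski et al. (2009) and as the margin of victory by Brill et al. (2020).

**Existing results on the Copeland rule:** The closest work is Komiyama et al. (2016). Their upper bound is asymptotic and assumes that the program has a unique solution. To our knowledge, no earlier work characterizes the rules for which the optimal constant can be attained efficiently.

**Table 1.** Guarantees that a learner can achieve. The entries "No" assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The last two rules are applied to the tournament (Section 6).

| Rule | Optimal, polynomial time per round | Also unaffected by irrelevant near-ties | Optimal, total time polylogarithmic in $T$ |
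|---|---|---|---|
| Copeland, top cycle, uncovered set | Yes | Yes | Yes |
| Random walk | Yes | Yes | No |
| Von Neumann | Yes | No | No, even within a factor $\mathrm{poly}(K)$ |

**Contributions:** First, we show that the draw counts of any good learner form a feasible solution of the program (Section 3). Second, we give an algorithm that attains $C^*$ for every rule, without uniqueness assumptions and with a remainder nearly linear in the number of pairs (Section 4). Third, we prove our main result, Theorem 9, which characterizes the last two columns of Table 1 (Section 5). Finally, we classify the rules in the table (Section 6).

## 2 Problem Setup

There are $K\ge2$ arms, and $E$ is the set of the $n=K(K-1)/2$ pairs of distinct arms. In each round the learner draws a pair $(i,j)$. If $i\ne j$, then $i$ wins with probability $\mu_{i,j}=1-\mu_{j,i}$. A draw of $(i,i)$ gives no information. We assume that the matrix $M=(\mu_{i,j})$ has $\mu_{i,j}\neq1/2$ for $i\ne j$.

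Let $d(u)$ be the KL divergence of Bernoulli$(1/2+u)$ from Bernoulli$(1/2)$, so that $2u^2\le d(u)\le4u^2$. For $e=\{i,j\}$, put
$$\Delta_e=|\mu_{i,j}-1/2|,\qquad d_e=d(\Delta_e),\qquad \Delta=\min_e\Delta_e,\qquad H=\sum_e\Delta_e^{-2}.$$
For $x\in\mathbb R^E$ and $F\subseteq E$, write $x(F)=\sum_{e\in F}x_e$.

**Rules and regret.** In the tournament $\sigma=\sigma(M)$, arm $i$ beats $j$ if $\mu_{i,j}>1/2$. A *rule* $W$ maps each tournament to a nonempty set of winners. Drawing $(i,j)$ costs $r_{i,j}(\sigma)=r_{j,i}(\sigma)\in[0,1]$, and the regret $R(T)$ is the total cost of $T\ge3$ rounds. We assume that $W$ and $r$ are computable in polynomial time and that, for a constant $\kappa$,
$$r_{i,i}=0\ \text{ if } i\in W(\sigma),\qquad r_{i,j}\ge K^{-\kappa}\ \text{ unless } i,j\in W(\sigma).$$
This covers the Copeland regret of Komiyama et al. (2016).

A rule is *standard* if it always selects exactly one winner, or if it has both of the following properties.

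- *Monotonicity:* a winner remains a winner when one of its defeats is reversed.
- *Condorcet consistency:* an arm that beats all others is the only winner.

**Two combinatorial problems.** Let $\sigma^F$ be $\sigma$ with the pairs in $F$ reversed. We call $F$ a *bribe against $a$* if $a\notin W(\sigma^F)$. Given nonnegative integer prices $w$ on $E$, let $\mathrm{mov}(\sigma,a,w)$ be the least price $w(F)$ of such a bribe, or $\infty$ if there is none. A *partial tournament* orients some pairs and leaves the others open. An arm is a *necessary winner* if it is a winner in every completion.

- BRIBERY: given $\sigma,a,w$ and an integer $\beta\ge1$, with numbers in unary, decide whether $\mathrm{mov}(\sigma,a,w)\ge\beta$.
- NECESSARY: decide whether a given arm is a necessary winner of a given partial tournament.

NECESSARY is the case of BRIBERY with $\beta=1$, price $0$ on open pairs and price $1$ elsewhere.

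**The relevant gap.** Let $\rho=\rho(M)\ge\Delta$ be the largest number in $(0,1/2]$ such that the pairs with $\Delta_e\ge\rho$ already have a necessary winner. Pairs with smaller gaps never need to be resolved. Put $H_\rho=\sum_e\max\{\Delta_e,\rho\}^{-2}\le n/\rho^2$.

**Learners.** A learner is a randomized algorithm that is given $K$ and $T$. It may order any number of consecutive draws of $(i,i)$ with one instruction, since nothing is observed during them. Let $\alpha=\alpha(K)\ge1$ be polynomially bounded and computable in polynomial time. A learner is

- *efficient* if it uses $\mathrm{poly}(K,\log T)$ time per round;
- *fast* if its expected total time is $\mathrm{poly}(K,1/\Delta,\log T)$;
- *robust* if $\mathbb E[R(T)]\le\mathrm{poly}(K,1/\rho,\log T)$ for all $M$ and $T$;
- *$\alpha$-optimal* if there is $\gamma>0$ such that, for all $M$ and $T$,
$$\mathbb E[R(T)]\le\alpha\,C^*(M)\log T+\mathrm{poly}(K,1/\Delta)(\log T)^{1-\gamma}.$$

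Here $C^*(M)$ is defined in (1) below, and *optimal* means $1$-optimal. Throughout, $L=\log T$. Irrational quantities are evaluated to polynomially many bits, and the slack in our estimates absorbs the rounding.

## 3 Regret Lower Bound

A *certificate* for arm $i$ is a point of
$$P_i(\sigma)=\{x\in[0,1]^E:\ x(F)\ge1\text{ for every bribe }F\text{ against }i\}.$$
This set is nonempty exactly when $i\in W(\sigma)$. Its points are the fractional certificates of query complexity (cf. Aaronson, 2008). Define
$$C^*(M)=\min_{i\in W(\sigma)}\ \min_{x\in P_i(\sigma)}\ \sum_{e\in E}\frac{r_e}{d_e}\,x_e.\tag{1}$$
For the Copeland rule, this is the program of Komiyama et al. (2016) in the variables $x_e=q_ed_e$.

The next lemma extends their Lemma 1 to all rules. Its explicit failure probability is what later allows us to use a learner as a solver.

**Lemma 1** (Draws form a certificate). *Let $\eta\in(0,1/8]$ and $\delta=\eta\Delta^2/3$. For $F\subseteq E$, let $M^F$ be obtained from $M$ by reversing each pair of $F$ and giving it gap $\delta$. Suppose that a learner has $\mathbb E[R(T)]\le T^\eta$ under every $M^F$. Let $\hat\imath$ be an arm that appears in the most rounds, let $N_e$ be the number of draws of $e$, and put*
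$$x_e=\min\Big\{1,\frac{d_eN_e}{(1-4\eta)L}\Big\}.$$
*Then, under $M$,*
$$\mathbb P[x\notin P_{\hat\imath}(\sigma)]\le K2^n\big(K^{1+\kappa}T^{-\eta}+T^{-\delta^2}\big).$$

By the definition of $x$, every run satisfies
$$R(T)\ge\sum_er_eN_e\ge(1-4\eta)L\sum_e\frac{r_e}{d_e}x_e.\tag{2}$$

**Theorem 2.** *If a learner has $\mathbb E[R(T)]=o(T^\eta)$ for every $\eta>0$ and every matrix, then $\mathbb E[R(T)]\ge C^*(M)\log T-o(\log T)$ for every $M$.*

The proofs are in Appendix B.

### 3.1 Relation between $C^*$ and the relevant gap

The indicator of $\{e:\Delta_e\ge\rho\}$ is a certificate for some winner. Hence
$$C^*(M)\le H_\rho/2\le H/2.\tag{3}$$
Conversely, suppose that the winner is unique and $\rho<1/2$. Then some bribe against it uses only pairs with $\Delta_e\le\rho$, so $C^*(M)\ge K^{-\kappa}/(4\rho^2)$. On matrices with a unique winner, robustness therefore asks only for regret polynomial in $K$, $\log T$ and $C^*(M)$.

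## 4 Algorithms

Our algorithm estimates the matrix, computes a certificate, and checks it on fresh draws. The separation of search from verification follows Karnin (2016). A cautious procedure in the spirit of SAVAGE runs alongside and limits the cost of the estimation.

### 4.1 Certify-and-Commit

A *sweep with parameter $A\ge1$* proceeds in epochs $k=1,2,\dots$. Initially all pairs are open. In epoch $k$, each open pair $e$ is drawn $\lceil A4^k\rceil$ times. If the mean of these draws is at distance $\hat\Delta_e\ge2^{-k}$ from $1/2$, the pair is closed, with the observed orientation and the estimate $\hat\Delta_e$.

Put
$$\Lambda=2\log(2nL),\qquad\varepsilon=(\Lambda/L)^{1/3},\qquad\lambda=\varepsilon L=\Lambda/\varepsilon^2.$$
We use two sweeps, which share no observations.

- The *scout* has parameter $\lambda$. It stops when all pairs are closed, and yields a tournament $\hat\sigma$.
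- The *guard* has parameter $8L$. If a subroutine for NECESSARY is available, it stops after the first epoch at which its closed pairs have a necessary winner, and returns that arm. Otherwise it stops when all pairs are closed, and returns a winner of the resulting tournament.

**Algorithm 1: Certify-and-Commit**

1. Alternate single draws of the guard and the scout, starting with the guard. If $\varepsilon>1/100$, run only the guard. If the guard stops first, *commit* to its arm $i$, that is, draw $(i,i)$ in all remaining rounds.
2. If the scout stops first, use its estimates to form $\hat c_e=r_e(\hat\sigma)/d(\hat\Delta_e)$. Find $i\in W(\hat\sigma)$ and $x\in P_i(\hat\sigma)$ with
$$\hat c\cdot x\le\alpha\Big(\min_{j\in W(\hat\sigma)}\min_{y\in P_j(\hat\sigma)}\hat c\cdot y+2\varepsilon\|\hat c\|_1\Big).\tag{4}$$
The computation may be spread over up to $\lceil e^{\varepsilon\lambda}\rceil$ rounds. Meanwhile, draw $(j,j)$ for some $j\in W(\hat\sigma)$.
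3. Put $g_e=(1-3\varepsilon)\hat\Delta_e$ and $m_e=\lceil(x_eL+\lambda)/d(g_e)\rceil$. Draw each pair $e$ another $m_e$ times. The pair *passes* if the arm favored by $\hat\sigma$ wins at least a fraction $1/2+g_e$ of these draws.
4. If all pairs pass, commit to $i$. Otherwise resume the guard and commit to its arm.

Randomized subroutines are repeated so that their total error probability is at most $1/T$. Let $H'=H_\rho$ if the guard has the subroutine for NECESSARY, and $H'=H$ otherwise.

**Theorem 3.** *For all $W$, $M$ and $T$, Algorithm 1 satisfies*
$$\mathbb E[R(T)]\le\alpha C^*(M)L+O\big(\alpha HL^{3/4}\Lambda^{1/4}\big)\qquad\text{and}\qquad\mathbb E[R(T)]=O(\alpha H'L).$$
*The expected number of draws of distinct arms is $O(H'L^2)$. The implied constants are absolute.*

The proof is in Appendix C.

### 4.2 Computation of a certificate

The following lemma is a form of the classical reduction from optimization to separation (Grötschel et al., 1981).

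**Lemma 4.** *Let $\mathcal F$ be a family of nonempty subsets of $E$, and let $P=\{x\in[0,1]^E:x(F)\ge1\ \forall F\in\mathcal F\}$. Suppose that an oracle, given integer prices in unary, returns a member of $\mathcal F$ of price at most $\alpha$ times the minimum, or reports that $\mathcal F$ is empty. Given $c\ge0$ and $\varepsilon\in(0,1)$, we can find $x\in P$ with*
$$c\cdot x\le\alpha\big(\min_{y\in P}c\cdot y+\varepsilon\|c\|_1\big)$$
*in time polynomial in $1/\varepsilon$ and the input size, using this oracle.*

For a general rule, cheap bribes are hard to find. However, if every $x_e$ is at least $\varepsilon$, then all bribes with more than $1/\varepsilon$ pairs are covered automatically. This floor costs no more than the statistical error in Theorem 3. The smaller bribes can be enumerated while the learner plays its estimated winner.

**Theorem 5.**

1. *Every rule has an efficient optimal learner. Its expected regret is at most $C^*(M)L+O(HL^{3/4}\Lambda^{1/4})$. Its expected total time is $\mathrm{poly}(K,1/\Delta,L)\exp(\Lambda^{2/3}L^{1/3})$, which is $T^{o(1)}$ for fixed $M$.*
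2. *If NECESSARY is in BPP, this learner can also be given expected regret $O(H_\rho L)$.*
3. *If a bribe within a factor $\alpha$ of the cheapest can be found in randomized polynomial time, there is a learner that is efficient, fast, robust and $\alpha$-optimal. If BRIBERY is in BPP, this holds with $\alpha=1$.*

The proofs of Lemma 4 and Theorem 5 are in Appendix D.

## 5 Computational Lower Bounds

We now show that the subroutines in Theorem 5 cannot be avoided, whatever the design of the learner.

**Theorem 6** (Fast learners solve bribery). *Suppose that $W$ has a fast $\alpha$-optimal learner. Then a randomized polynomial-time algorithm distinguishes $\mathrm{mov}(\sigma,a,w)\ge\beta$ from $\mathrm{mov}(\sigma,a,w)\le(\beta-1)/\alpha$ on all instances with $W(\sigma)=\{a\}$.*

The reduction has two stages. We first choose the gaps so that $r_e/d_e$ is proportional to a desired cost vector, and simulate the learner over an exponentially long horizon. By Lemma 1, its draw counts nearly minimize that cost over $P_a(\sigma)$. We then use this minimizer to test whether $w/\beta$ dominates a certificate. The second stage is the passage from optimization to membership (Grötschel et al., 1981; Carr & Vempala, 2002), which we carry out by the approachability argument of Blackwell (1956).

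The next theorem uses only horizons polynomial in $K$.

**Theorem 7** (Robust learners decide necessary winners). *Suppose that a learner runs in total time $\mathrm{poly}(K,T)$ and has $\mathbb E[R(T)]\le p(K)\rho^{-s}T^\gamma$ for all $M$ and $T$. Here $p$ is a polynomial, and $s,\gamma>0$ satisfy $\gamma(1+s/2)<1$. Then NECESSARY is solvable in randomized polynomial time on all instances in which the given arm is the only winner of some completion.*

Every efficient robust learner satisfies this hypothesis. For standard rules, the restriction to a unique winner can be removed.

**Lemma 8.** *Let $W$ be standard and $a\in W(\sigma)$. From $(\sigma,a,w)$ we can construct in polynomial time $(\sigma',w')$ with $W(\sigma')=\{a\}$ and $\mathrm{mov}(\sigma',a,w')=\mathrm{mov}(\sigma,a,w)$. Each $w'_e$ equals $w_e$ or $0$.*

**Theorem 9** (Main theorem). *Let $W$ be a standard rule.*

1. *A fast optimal learner exists if and only if BRIBERY is in BPP.*
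2. *The following are equivalent:*
   - *(a) an efficient robust learner exists;*
   - *(b) an efficient learner exists that is both robust and optimal;*
   - *(c) a fast $\alpha$-optimal learner exists for some polynomial $\alpha(K)$;*
   - *(d) NECESSARY is in BPP.*

The proofs for this section are in Appendix E. Neither BRIBERY nor NECESSARY involves $r$, so the classification is the same for all regret functions allowed in Section 2.

### 5.1 Consequence for winner identification

Take $r_{i,j}=1$ except when $i=j$ is a winner. Consider a procedure that identifies a winner with error probability $\delta$ and spends $\mathrm{poly}(K,\log(1/\delta))$ time per comparison. Suppose that its expected number of comparisons is at most
$$\alpha C^*(M)\log(1/\delta)+\mathrm{poly}(K,1/\Delta)(\log(1/\delta))^{1-\gamma}.$$
Running it with $\delta=1/T$ and then committing gives a fast $\alpha$-optimal learner. Thus Theorem 6 also applies to fixed-confidence identification with polynomial time per comparison.

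## 6 Comparison of Winner Rules

The *random-walk rule*, or Markov solution (Laslier, 1997), uses the following chain. From arm $i$, pick another arm $j$ uniformly and move there if $j$ beats $i$. The winners are the arms of largest stationary probability.

**Theorem 10.** *For the random-walk rule, NECESSARY is in P. Computing $\mathrm{mov}(\sigma,a,w)$ is NP-hard, even with unary prices and $W(\sigma)=\{a\}$.*

The proof is in Appendix F. The first part resembles PageRank optimization (Csáji et al., 2014). The second embeds the second-order Copeland rule, which Bartholdi et al. (1989) showed to be hard to manipulate in a different model.

The *von Neumann rule*, or bipartisan set, selects the support of the unique equilibrium of the zero-sum game with payoffs $\pm1$ given by $\sigma$. We use the following known results.

- The bipartisan set is well defined, monotone and Condorcet-consistent (Laffond et al., 1993). It is computable by linear programming.
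- NECESSARY is coNP-complete for the bipartisan set (Brill et al., 2016).
- For the Copeland set, the top cycle and the uncovered set, $\mathrm{mov}$ of a winner is computable in polynomial time (Brill et al., 2020, Theorem 3 and Corollary 5). These results assume positive prices. Zero prices are handled by replacing each $w_e$ with $(n+1)w_e+1$.

Combining these with Theorems 5–7, 9 and 10 and Lemma 8 gives Table 1.

**Theorem 11.** *The following hold, where the negative statements assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

1. *The Copeland rule, the top cycle and the uncovered set each have a learner that is efficient, fast, robust and optimal.*
2. *The random-walk rule has an efficient, robust and optimal learner, but no fast optimal learner.*
3. *The von Neumann rule has an efficient optimal learner, but no fast $\alpha$-optimal learner for any polynomial $\alpha$. With unlimited computation, regret $O(K^2\rho^{-2}\log T)$ is attainable. No efficient learner attains $\mathrm{poly}(K)\rho^{-2}T^\gamma$ for any $\gamma<1/2$.*

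The statement about unlimited computation is Theorem 3 with exhaustive search as the subroutine.

## 7 Conclusion

We characterized the computation needed for optimal regret in dueling bandits. The optimal constant is attainable with polynomial time per round for every rule. For standard rules, ignoring irrelevant near-ties is as hard as recognizing necessary winners, and reducing the total time from $T^{o(1)}$ to polylogarithmic is as hard as bribery.

The results have two limitations. Our algorithm is given the horizon, whereas CW-RMED is not. The lower bounds apply in both settings. In addition, our rules depend only on the tournament, so the versions of the random-walk and von Neumann winners that use the values $\mu_{i,j}$ are not covered.

## Appendix A: Facts

**Fact 12** (Chernoff–Hoeffding). *Let $\hat\mu$ be the mean of $m$ independent Bernoulli$(\mu)$ variables. Each of $\mathbb P[\hat\mu\ge\mu+u]$ and $\mathbb P[\hat\mu\le\mu-u]$ is at most $e^{-2mu^2}$. If $\mu\le1/2$, then $\mathbb P[\hat\mu\ge1/2+u]\le e^{-md(u)}$.*

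**Fact 13.** *Let $h$ be the binary entropy in nats. For $u,y\in[0,1/2]$,*
$$d((1-2y)u)\ge(1-2h(y))\,d(u).$$

*Proof.* We have $d(u)=\sum_{j\ge1}(2u)^{2j}/(2j(2j-1))$. Since $(2u)^{2j}\le4u^2$,
$$d(u)-d((1-2y)u)\le4u^2\big(d(1/2)-d(1/2-y)\big)=4u^2h(y)\le2h(y)d(u).\qquad∎$$

## Appendix B: Proofs on the Regret Lower Bound

*Proof of Lemma 1.* Fix an arm $i$ and a bribe $F$ against it. The bribe may be empty if $i$ is not a winner. Let $Z$ be the log-likelihood ratio of the history under $M$ against $M^F$.

Under $M^F$, the event $\hat\imath=i$ forces regret at least $TK^{-1-\kappa}$. Its probability under $M^F$ is therefore at most $K^{1+\kappa}T^{\eta-1}$. A change of measure gives, under $M$,
$$\mathbb P[\hat\imath=i,\ Z\le(1-2\eta)L]\le K^{1+\kappa}T^{-\eta}.\tag{5}$$

Next we bound $Z$ from above. Consider a draw of $e\in F$ whose outcome has probability $p$ under $M$, and put $Y=\log(2p)$. The draw adds at most $Y-\log(1-2\delta)\le Y+4\delta$ to $Z$. Moreover,
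$$\mathbb E[Y]=d_e,\qquad Y\le1,\qquad\mathbb E[Y^2]\le(\log2)^2+2e^{-2}\le1.$$
The inequality $e^v\le1+v+v^2$ for $v\le1$ gives $\mathbb E[e^{\delta Y}]\le\exp(\delta d_e+\delta^2)$. Hence $\exp(\delta\sum(Y-d_e-\delta))$ is a supermartingale, where the sum runs over the draws of pairs in $F$. By Markov's inequality, with probability at least $1-T^{-\delta^2}$,
$$Z\le\sum_{e\in F}(d_e+5\delta)N_e+\delta L\le(1+\eta)\sum_{e\in F}d_eN_e+\eta L.\tag{6}$$

Suppose that $\hat\imath=i$, that the event in (5) fails, and that (6) holds. Then
$$\sum_{e\in F}d_eN_e\ge\frac{1-3\eta}{1+\eta}L\ge(1-4\eta)L,$$
so $x(F)\ge1$. A union bound over the at most $K2^n$ choices of $(i,F)$ finishes the proof. ∎

*Proof of Theorem 2.* Fix $\eta$. There are finitely many matrices $M^F$, so Lemma 1 applies for large $T$. By (2), $R(T)\ge(1-4\eta)C^*(M)L$ with probability $1-o(1)$. Let $\eta\to0$. ∎

## Appendix C: Proof of Theorem 3

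If $T<n$, the claims follow from $T\le H_\rho$. Assume $T\ge n$. We regard the outcomes for the guard, the scout and Step 3 as independent tables drawn in advance.

**Sweeps.** No pair can complete an epoch $k>L$, because $4^k>T$. For $\eta\le1/2$, call a sweep *$\eta$-accurate* if, for every pair and every $k\le L$, the mean of epoch $k$ is within $\eta2^{-k}$ of its expectation. By Fact 12, this fails with probability at most $2nLe^{-2A\eta^2}$.

In any sweep, a closed pair has been drawn at least $A/\hat\Delta_e^2$ times. An $\eta$-accurate sweep has two further properties.

- Closed pairs are oriented correctly and satisfy $|\hat\Delta_e-\Delta_e|\le\eta\hat\Delta_e$.
- A pair that is open at the start of epoch $k$ has $\Delta_e<3\cdot2^{-k}$. So $e$ is drawn at most $\sum_{k:\,4^k<9/\Delta_e^2}2A4^k\le24A/\Delta_e^2$ times.

Let $\mathcal G$ be the event that the guard is $1/2$-accurate and no subroutine errs. Let $\mathcal S$ be the event that the scout is $\varepsilon$-accurate. Then $\mathbb P[\mathcal G^c]\le2/T$ and, if the scout is run, $\mathbb P[\mathcal S^c]\le2nLe^{-2\Lambda}\le L^{-3}$.

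On $\mathcal G$, any arm returned by the guard is a winner. A guard with the subroutine starts an epoch $k\ge2$ only if some pair with $\Delta_e\ge\rho$ is open. Thus every epoch it starts has $\rho<3\cdot2^{-k}$. With or without the subroutine, the guard therefore makes at most
$$B_0=192LH'$$
draws on $\mathcal G$. If $\varepsilon>1/100$, this proves the theorem, because then $L=O(L^{3/4}\Lambda^{1/4})$. Assume from now on that $\varepsilon\le1/100$.

**Number of draws.** On $\mathcal G$, the scout also makes at most $B_0$ draws. If Step 3 is reached, then
$$\lambda\sum_e\hat\Delta_e^{-2}\le B_0.\tag{7}$$
Since $m_e\le2L/\hat\Delta_e^2$ and $\lambda\ge1$, Step 3 makes at most $2LB_0$ draws. So on $\mathcal G$ there are $O(H'L^2)$ draws of distinct arms. The event $\mathcal G^c$ adds at most $2$ to the expected number of such draws and to the expected regret.

**Rare events.** We bound four contributions to the expected regret on $\mathcal G$.

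(i) *Waiting in Step 2.* The scout orients some pair wrongly with probability at most $nLe^{-2\lambda}$. The waiting rounds therefore cost at most $\lceil e^{\varepsilon\lambda}\rceil nLe^{-2\lambda}\le1$.

(ii) *A wrong commitment.* Condition on the history before Step 3. Suppose that $x\in P_i(\hat\sigma)$ but $i\notin W(\sigma)$. The set $F$ of pairs on which $\hat\sigma$ and $\sigma$ differ is a bribe against $i$ in $\hat\sigma$. By Fact 12 and independence, all pairs in $F$ pass with probability at most
$$\prod_{e\in F}e^{-m_ed(g_e)}\le T^{-x(F)}\le1/T.$$
This contributes at most $1$.

(iii) *An inaccurate scout.* Draws of distinct arms on $\mathcal G\cap\mathcal S^c$ contribute $O(H'L^2)L^{-3}=O(H')$.

(iv) *A false alarm.* On $\mathcal S$, we have $\Delta_e-g_e\ge2\varepsilon\hat\Delta_e$ and $m_e\ge\lambda/(4\hat\Delta_e^2)$. Some pair fails with conditional probability at most $ne^{-2\lambda\varepsilon^2}\le L^{-3}$. Resuming the guard thus contributes at most $B_0L^{-3}=O(H')$.

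**Main term.** It remains to bound Steps 1 and 3 on $\mathcal G\cap\mathcal S$. Step 1 lasts at most $\min\{2B_0,48\lambda H+1\}$ rounds, which is within both claimed bounds.

If Step 3 is reached, then $\hat\sigma=\sigma$, and the ratio of any two of $g_e,\hat\Delta_e,\Delta_e$ is at least $1-4\varepsilon$. By Fact 13 with $y=2\varepsilon$, their images under $d$ agree within a factor $1+\varepsilon'$. Here $\varepsilon'\le1/4$ and $\varepsilon'=O(\varepsilon\log(1/\varepsilon))$. In particular, $\|\hat c\|_1\le H$. By (4),
$$\sum_er_em_e\le(1+\varepsilon')(L\,\hat c\cdot x+\lambda H)+n\le\alpha(1+\varepsilon')^2C^*(M)L+O(\alpha\lambda H).\tag{8}$$

The first regret bound follows from (8), (3) and $\varepsilon'L+\lambda=O(\varepsilon^{3/4}L)=O(L^{3/4}\Lambda^{1/4})$. For the second, (7) gives $\lambda H\le4B_0$ and (3) gives $C^*(M)\le H'/2$. So (8) is $O(\alpha H'L)$. ∎

## Appendix D: Proofs on the Computation of a Certificate

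*Proof of Lemma 4.* The cases $c=0$ and $\mathcal F=\emptyset$ are trivial. Normalize $\|c\|_1=1$. Let $x^*$ be a minimizer, let $v^*=c\cdot x^*\le1$, and put $\eta=1/\lceil6/\varepsilon\rceil$.

For each $v\in\{0,\eta,2\eta,\dots,1\}$, start from $x=0$ and repeat the following at most $n^2/\eta^2+1$ times. After each update, clip $x$ to $[0,1]^E$.

- If $c\cdot x>v+\eta$, subtract $(\eta/n)c$ from $x$.
- Otherwise, round $x$ up to a vector $y$ of multiples of $\eta/n$, and call the oracle with prices $ny/\eta$. If the returned set has $y(F)<1-\eta$, add $(\eta/n)\mathbf 1_F$ to $x$. If not, stop with the candidate $\min\{1,\alpha y/(1-\eta)\}$, taken coordinatewise.

When the procedure stops, every $F'\in\mathcal F$ has $y(F')\ge(1-\eta)/\alpha$. So every candidate lies in $P$. We return the cheapest candidate.

Consider the smallest $v\ge v^*$. Each update direction $g\in\{-c,\mathbf 1_F\}$ satisfies $g\cdot(x^*-x)\ge\eta$ and $\|g\|_2^2\le n$. Each update therefore decreases $\|x-x^*\|_2^2$ by at least $\eta^2/n$. This quantity starts at no more than $n$, so a candidate is produced. Its cost is at most $\alpha(v^*+3\eta)/(1-\eta)\le\alpha(v^*+6\eta)$. ∎

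*Proof of Theorem 5.* 1. For each $i\in W(\hat\sigma)$, apply Lemma 4 with $\alpha=1$ to the bribes against $i$ that have at most $1/\varepsilon$ pairs. The oracle enumerates at most $(n+1)^{1/\varepsilon}\le e^{\Lambda/\varepsilon}=e^{\varepsilon\lambda}$ sets and evaluates $W$ for each.

Raise to $\varepsilon$ every coordinate of the result that is below $\varepsilon$. This covers all larger bribes and adds at most $\varepsilon\|\hat c\|_1$ to the cost. Since dropping constraints cannot increase the minimum, the best $i$ satisfies (4).

The computation takes $e^{\varepsilon\lambda}\mathrm{poly}(K,L)$ steps, which we spread over the rounds allowed in Step 2. Since $\varepsilon\lambda=\Lambda^{2/3}L^{1/3}$, Theorem 3 gives the stated regret and total time.

2. Give the guard the subroutine, which is called at most $K$ times per epoch, and apply Theorem 3.

3. An approximate bribery algorithm tells price zero from positive price, so it decides NECESSARY. With Lemma 4, it also performs Step 2 in time $\mathrm{poly}(K,L)$. Theorem 3 gives all four properties.

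Finally, a decision algorithm for BRIBERY yields a cheapest bribe. Compute $\mathrm{mov}$ by trying all $\beta\le w(E)+1$. If it is finite, go through the pairs, raise each price by one, and undo the raise whenever $\mathrm{mov}$ increases. At the end, every cheapest bribe avoids the raised pairs and contains all the others. So the unraised pairs form a cheapest bribe. ∎

## Appendix E: Proofs on the Computational Lower Bounds

*Proof of Theorem 6.* Write $P=P_a(\sigma)$ and $\mathrm{opt}(c)=\min_{x\in P}c\cdot x$.

**Stage 1: optimization over $P$.** Given $c\in[0,1]^E$, $\xi\in(0,1)$ and an integer $k$, we find $x\in P$ with
$$c\cdot x\le\alpha\,\mathrm{opt}(c)+\xi.\tag{9}$$
The procedure fails with probability at most $2^{-k}$. Its time is polynomial in $1/\xi$, $k$ and the input size.

Put $\eta=\xi/(20\alpha n)$ and $c'_e=c_e+\eta$. Let $M$ have tournament $\sigma$ and gaps defined by
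$$d_e=\frac{\eta\,r_e}{2c'_e}.$$
The winner is unique, so $r_e\ge K^{-\kappa}$ for every $e\in E$. Hence $\eta K^{-\kappa}/4\le d_e\le1/2<\log2$. Thus $M$ exists, $1/\Delta$ is polynomially bounded, and $C^*(M)=(2/\eta)\,\mathrm{opt}(c')$.

Put $J=\lceil4(k+1)/\eta\rceil$. Choose $T$ so that the following hold.

- The learner has $\mathbb E[R(T)]\le T^\eta$ under every $M^F$.
- The failure probability in Lemma 1 is at most $2^{-k-1}/J$.
- Under $M$, $\mathbb E[R(T)]\le\bar R$, where $\bar R=(2/\eta)(\alpha\,\mathrm{opt}(c')+\eta)L$.

Every $M^F$ has all gaps at least $\delta=\eta\Delta^2/3$, and so $C^*(M^F)\le n/\delta^2$. By $\alpha$-optimality, all three conditions hold once $L$ exceeds a polynomial in $K$, $1/\xi$ and $k$. We take $L$ of this size.

Simulate $J$ independent runs on $M$. Abort a run if it exceeds $4/\eta$ times the polynomial bound on its expected time. From each completed run, form the vector $x$ of Lemma 1, and return the one that minimizes $c\cdot x$. All these vectors lie in $P$, except with probability $2^{-k-1}$.

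By Markov's inequality, a run has $R(T)\le(1+\eta)\bar R$ with probability at least $\eta/2$. It is aborted with probability at most $\eta/4$. So, except with probability $e^{-k-1}$, some completed run has $R(T)\le(1+\eta)\bar R$. For that run, (2) and $\mathrm{opt}(c)\le n$ give
$$c\cdot x\le c'\cdot x\le\frac{1+\eta}{1-4\eta}\big(\alpha\,\mathrm{opt}(c)+\alpha n\eta+\eta\big)\le\alpha\,\mathrm{opt}(c)+15\alpha n\eta.$$
This proves (9).

**Stage 2: testing the prices.** Put
$$u_e=\min\{1,w_e/\beta\},\qquad\zeta=\frac1{2n\beta},\qquad\xi=\frac{\zeta^2}4,\qquad m=\lceil2n\alpha^2/\zeta^2\rceil.$$
Let $S_0=0$, and let $S^+$ denote the coordinatewise positive part of $S$. For $t=1,\dots,m$, apply Stage 1 to $c^t=S_{t-1}^+/t\in[0,1]^E$. Call the result $x^t$, and set
$$S_t=S_{t-1}+x^t-\alpha u.$$
Accept if every coordinate of $S_m/m$ is at most $\zeta$. With $k=\lceil\log_2(10m)\rceil$, all calls succeed with probability at least $9/10$. Assume that they do.

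Suppose that $\mathrm{mov}\ge\beta$. Then $u\in P$, so (9) gives $c^t\cdot(x^t-\alpha u)\le\xi$. Hence
$$\|S_t^+\|_2^2\le\|S_{t-1}^++x^t-\alpha u\|_2^2\le\|S_{t-1}^+\|_2^2+2t\xi+n\alpha^2.$$
Summing over $t$ gives $\|S_m^+/m\|_2^2\le2\xi+n\alpha^2/m\le\zeta^2$, and we accept.

Conversely, suppose that we accept. The average of the $x^t$ lies in $P$ and is at most $\alpha u+\zeta\mathbf 1$. Every bribe $F$ therefore satisfies
$$\alpha w(F)/\beta\ge\alpha u(F)\ge1-n\zeta=1-1/(2\beta).$$
Thus $\alpha\cdot\mathrm{mov}>\beta-1$. ∎

*Proof of Theorem 7.* Let $a$ be the given arm, and let $\sigma_0$ be a completion with $W(\sigma_0)=\{a\}$. For a completion $\theta$ and $\delta\in(0,1/4]$, let $M_{\theta,\delta}$ have tournament $\theta$, gap $\delta$ on the open pairs and gap $1/4$ elsewhere. Let $M_0$ be their common limit as $\delta\to0$, in which the open pairs are fair coins. Put
$$B=\lceil10K^\kappa p(K)4^sT^\gamma\rceil.$$
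Let $\mathcal A$ be the event that at most $B$ rounds differ from $(a,a)$. We simulate the learner on $M_0$ and answer "necessary" if $\mathcal A$ occurs.

Suppose that $a$ is a necessary winner. Then $\rho(M_{\sigma_0,\delta})\ge1/4$ for all $\delta$. Under $M_{\sigma_0,\delta}$, every round other than $(a,a)$ costs at least $K^{-\kappa}$. By Markov's inequality, $\mathcal A$ has probability at least $9/10$. The horizon is finite, so this probability is continuous in $\delta$, and the bound holds under $M_0$ as well.

Suppose instead that $a\notin W(\theta)$ for some completion $\theta$. Take $\delta=1/(10\sqrt B)$. Under $M_{\theta,\delta}$, the event $\mathcal A$ forces regret at least $K^{-\kappa}(T-B)$. If $T\ge2B$, its probability is therefore at most
$$2K^\kappa p(K)\delta^{-s}T^{\gamma-1}\le\mathrm{poly}(K)\,T^{\gamma(1+s/2)-1}.$$
Choose $T$ polynomial in $K$ and so large that $T\ge2B$ and this bound is at most $1/10$.

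Now stop the run just before its $(B+1)$-st draw other than $(a,a)$. The stopped history determines $\mathcal A$ and contains at most $B$ draws of open pairs. Each such draw contributes $-\frac12\log(1-4\delta^2)\le4\delta^2$ to the divergence of $M_0$ from $M_{\theta,\delta}$. By the chain rule and Pinsker's inequality, the two probabilities of $\mathcal A$ differ by at most $\sqrt{2B\delta^2}<0.15$. Hence $\mathcal A$ has probability at most $1/4$ under $M_0$. ∎

*Proof of Lemma 8.* If $W$ always selects one winner, no change is needed. Otherwise, let $D$ be the set of pairs that $a$ loses. Put $\sigma'=\sigma^D$, and let $w'$ be zero on $D$ and equal to $w$ elsewhere. Condorcet consistency gives $W(\sigma')=\{a\}$.

Let $\theta$ be any tournament with $a\notin W(\theta)$. Reaching $\theta$ from $\sigma'$ at prices $w'$ costs no more than reaching it from $\sigma$ at prices $w$. For the converse, let $\theta'$ be $\theta$ with all pairs in $D$ oriented against $a$. By monotonicity, $a\notin W(\theta')$. Reaching $\theta'$ from $\sigma$ at prices $w$ costs exactly as much as reaching $\theta$ from $\sigma'$ at prices $w'$. ∎

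*Proof of Theorem 9.* Instances with $a\notin W(\sigma)$ have $\mathrm{mov}=0$. By Lemma 8, all other instances of either problem reduce to instances in which $a$ is the only winner of $\sigma$. Part 1 then follows from Theorems 5 and 6.

In part 2, (d) implies (b) by Theorem 5, (b) implies (a) trivially, and (a) implies (d) by Theorem 7. Theorem 6 with $\beta=1$ shows that (c) implies (d).

It remains to derive (c) from (d). Given a winner $a$, find the least price $v$ such that $a$ is not a necessary winner when all pairs of price at most $v$ are opened. If there is no such $v$, there is no bribe. Otherwise every bribe has price at least $v$. Orient the open pairs one at a time, keeping $a$ non-necessary. This yields a bribe of price at most $nv$. Now apply Theorem 5 with $\alpha=n$. ∎

## Appendix F: Proof of Theorem 10

### F.1 Necessary winners

Give each ordered pair a transition rate $y_{ij}=1-y_{ji}\in[0,1]$. On an oriented pair, $y_{ij}=1$ if $j$ beats $i$. On an open pair the rate is free. These choices form a cube whose vertices are the completions.

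Each such chain has exactly one closed class, since any two arms are joined in at least one direction. By the Markov chain tree theorem, its stationary distribution is proportional to $(t_i(y))_i$. Here $t_i(y)$ is the sum, over spanning trees directed toward $i$, of the product of the rates.

A tree uses each pair at most once, so $t_b-t_a$ is affine in each coordinate of the cube. It is therefore positive somewhere on the cube if and only if it is positive at a vertex. Thus $a$ fails to be a necessary winner exactly when some chain in the cube has a stationary distribution with $\pi_b>\pi_a$ for some $b$.

The net flow from $i$ to $j$ is $\phi_{ij}=y_{ij}\pi_i-y_{ji}\pi_j$. A probability vector $\pi$ is stationary for some chain in the cube exactly when there are numbers $\phi_{ij}=-\phi_{ji}$ such that

- $\sum_j\phi_{ij}=0$ for every $i$;
- $\phi_{ij}=\pi_i$ if $j$ beats $i$;
- $-\pi_j\le\phi_{ij}\le\pi_i$ if $\{i,j\}$ is open.

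These constraints are linear in $(\pi,\phi)$. Maximizing $\pi_b-\pi_a$ for each $b$ decides NECESSARY with $K-1$ linear programs.

### F.2 Bribery

**Padding.** Let $X$ be a tournament on $m\ge2$ arms. Let $s_v$ be the number of arms of $X$ that $v$ beats, and let $s'_v$ be the sum of $s_u$ over those arms $u$. Put $z=8m^3+1$. Add two tournaments $Z_1$ and $Z_2$ of sizes $z$ and $3z$, in each of which every arm beats exactly half of the others. Let $Z_1$ beat $X$, let $Z_2$ beat $Z_1$, and let $X$ beat $Z_2$.

*Claim. If $(s_v,s'_v)$ is lexicographically larger than $(s_u,s'_u)$ for every other $u\in X$, then $v$ is the only random-walk winner of the padded tournament.*

To prove this, define a matrix $Q$ on $X$ by
$$(Qp)_v=\sum_{u\in X:\ v\text{ beats }u}p_u-(m-1-s_v)p_v.$$
Its columns sum to zero, and $\|Q\|_\infty\le m$. Put $p=\sum_{k\ge0}(Q/z)^k\mathbf 1$. Then $\sum_vp_v=m$ and $zp=Qp+z\mathbf 1$.

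Give weight $p_v$ to $v\in X$, weight $m/(3z)$ to each arm of $Z_1$, and weight $1/3$ to each arm of $Z_2$. Stationarity requires that each arm's weight, multiplied by its number of defeats, equal the total weight of the arms it beats. On $X$, $Z_1$ and $Z_2$, this reduces respectively to
$$zp=Qp+z\mathbf 1,\qquad 3z\cdot\frac m{3z}=\sum_vp_v,\qquad\frac m3=z\cdot\frac m{3z}.$$
All three hold. Since $p_v\ge1-2m/z>1/2$, the winners are the maximizers of $p$.

The vectors $Q\mathbf 1$ and $Q^2\mathbf 1$ are integral, and $\|Q^2\mathbf 1\|_\infty\le m^2$. The terms with $k\ge3$ contribute at most $2(m/z)^3<1/(4z^2)$ in absolute value to each $p_v$. So $p$ respects the strict lexicographic order of the pairs $((Q\mathbf 1)_v,(Q^2\mathbf 1)_v)$. Finally, $(Q\mathbf 1)_v=2s_v-(m-1)$, and $(Q^2\mathbf 1)_v$ equals $2s'_v$ plus a function of $s_v$. This proves the claim.

**The instance.** Vertex cover is NP-hard on $3$-regular graphs (Garey et al., 1976; Mohar, 2001). Take two disjoint copies of an instance and double its budget. This gives a $3$-regular graph $G$ on a set $V$ of $N\ge8$ vertices, with $N$ even, and a budget $t$. We may assume $2\le t\le N-2$. Either some $t$ vertices cover all $3N/2$ edges, or every cover has at least $t+2$ vertices. In the latter case, every set of $t$ vertices misses at least two edges.

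The complement of $G$ has even degree $N-4$. Orient it along Euler tours, so that each vertex wins $(N-4)/2$ of its pairs. Orient $G$ arbitrarily, and let $o_v$ be the out-degree of $v$ in $G$.

Let $X=\{a,b\}\cup V\cup Y\cup Z$. Here $Y$ is an arbitrary tournament on $y=N+1-t\ge3$ arms. The set $Z$ has $2q+1$ arms, each beating $q$ of the others, where $q=10N^2$. The remaining pairs are oriented as follows.

- Arm $a$ beats $b$, $V$ and $Z$, and loses to $Y$.
- Arm $b$ beats $Y$ and $Z$, and loses to $V$.
- Both $Y$ and $Z$ beat $V$.
- Of the pairs between $Y$ and $Z$, exactly $f$ are won by $Y$, and at most $q$ by any one arm of $Y$. Any integer $f\in[0,3q]$ is possible.

Then $s_a=N+2q+2$ and $s_b=s_a-t$. Every other arm has score at most $q+2N<2q$. For $v\in V$, we have $s_v=N/2-1+o_v$. The contributions of $Z$ to $s'_a$ and $s'_b$ cancel, so
$$s'_a-s'_b=(y+2q+1)+\Big(N+\binom N2\Big)-\Big(y(N+1)+\binom y2+f\Big).$$
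The right side is within $2N^2$ of $2q-f$. We can therefore choose $f\in[0,3q]$ such that
$$s'_a-s'_b=t(N/2-1)+3N/2-1.\tag{10}$$

Pad $X$ as above. By the claim, $a$ is the only winner. Give price $0$ to the edges of $G$, price $1$ to the pairs $\{a,v\}$ with $v\in V$, and price $t+1$ to all other pairs.

**Correctness.** A set of price at most $t$ reorients $G$ and reverses $\{a,v\}$ for the vertices $v$ of some set $S$ with $|S|\le t$. All arms of $X$ other than $a$ and $b$ keep scores below $2q$. If $|S|<t$, then $a$ keeps the strictly largest score and remains the winner.

If $|S|=t$, then $a$ and $b$ have equal scores. Reorienting $G$ does not change $\sum_{v\in V}o_v$. Neither $b$ nor any arm beaten by $b$ changes its score. By (10), with $o_v$ taken in the new orientation,
$$s'_a-s'_b=3N/2-1-\sum_{v\in S}o_v.$$
The largest possible value of the sum is the number of edges covered by $S$.

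If $G$ has a vertex cover of size $t$, the difference can be made $-1$, and $b$ becomes the only winner. Otherwise the difference is always at least $1$, and $a$ remains the winner. Hence $\mathrm{mov}\le t$ if and only if $G$ has a vertex cover of size $t$. ∎
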